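# ASYNCHRONOUS DIFFUSION ADAPTATION BEYOND MEAN-SQUARE STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines, up to logarithmic factors, the stable step-size range and the best learning rate of a diffusion network whose agents each adapt with probability $p$. The costs are smooth and strongly convex with a common minimizer. The combination weights are symmetric in the mean, self-weights are bounded away from zero, and link failures are either bidirectional or independent across pairs of agents. On every topology, the range of step-sizes that keep the mean absolute error bounded is governed by $n^\star=\min_S\{|S|+\gamma_S/p\}$, where $\gamma_S$ is the rate at which information escapes from the set $S$ of agents. The best learning rate is governed by $pn^\star$. On large expanders this rate is inverse polylogarithmic in $1/p$, whereas no mean-square stable step-size gives more than $O(\sqrt p)$. For identical noiseless scalar quadratic costs on regular networks with large girth and reliable links, we also find the limiting almost-sure learning rate as $p\to0$. It has a sharp transition and shows that one logarithmic factor is unavoidable.

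***Index Terms*—** Diffusion adaptation, asynchronous networks, stability, learning rate, Lyapunov exponent.

## 1. INTRODUCTION

Diffusion strategies let a network minimize a sum of costs from streaming data by alternating local gradient steps with local averaging [1]. In practice, data arrive at random times and links fail. Zhao and Sayed [2] modeled these events by on–off step-sizes and random combination weights, and asked how stability and learning rate depend on how often the events occur. Their sufficient conditions, in [2] and in the longer study [3], keep the step-size $\mu$ below a constant that does not depend on the topology. If each agent adapts with probability $p$, the guaranteed learning rate is then $O(p)$.

Later analyses of diffusion and related methods cover changing topologies, finer spectral information, and sporadic computation [4–6]. The closest to ours is that of Vogels, Hendrikx, and Jaggi [7]. They showed that averaging enlarges the stable step-size through an effective number of neighbors, defined by variance reduction. These results rest on second moments. It is known that second moments can misrepresent the typical behavior of a single adaptive filter [8], and that decentralized iterates can be heavy-tailed [9]. Recent work on heavy-tailed noise changes the algorithm, for example by clipping [10]. To our knowledge, the step-size range of the unmodified algorithm beyond the mean-square limit has not been characterized on general networks.

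In this work we give such a characterization for the model of [2], under the symmetry and independence conditions of Section 2. Treating the conditioning of the problem and the smallest self-weight as constants, the stable range for the mean absolute error is $n^\star$ and the best learning rate is $pn^\star$, up to logarithms (Theorem 2). The gap between our bounds is one logarithm for bidirectional failures and two for independent one-way failures. On well-connected networks, most of this range is mean-square unstable, so no mean-square stability analysis can reach it. For noiseless scalar quadratic costs on reliable regular networks of large girth, we also locate the almost-sure threshold with its exact constant (Theorem 3).

Several tools come from probability. A linear error recursion is a directed polymer with signed weights, and fractional moments are a standard method for such models [11, 12]. The definition of $n^\star$ has the form of the Donsker–Varadhan trade-off between volume and Dirichlet eigenvalue [13]. We also use spectral-profile truncation [14], a martingale bound for randomized averaging in the spirit of [15], and the subharmonicity of Lyapunov exponents [16].

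*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_s$ is the $\ell_s$ norm, $\mathbb 1$ is the all-one vector, and $e_l$ is a basis vector. Powers, positive parts, and inequalities act entrywise on vectors. An $N\times N$ matrix acts blockwise on a collection of $N$ vectors. Logarithms are natural.

## 2. ASYNCHRONOUS DIFFUSION MODEL

A network of $N$ agents seeks to solve

$$\underset{w\in\mathbb R^M}{\text{minimize}}\quad\sum_{k=1}^N J_k(w).\tag{1}$$

Starting from deterministic estimates, it runs the asynchronous adapt-then-combine strategy of [2]:

$$\psi_{k,i}=w_{k,i-1}-\mu\,\xi_k(i)\,[\nabla J_k(w_{k,i-1})+v_{k,i}],\tag{2}$$

$$w_{k,i}=\sum_l a_{lk}(i)\,\psi_{l,i}.\tag{3}$$

Here $\xi_k(i)\in\{0,1\}$ indicates whether agent $k$ adapts at time $i$, and $v_{k,i}$ is gradient noise.

**Assumption 1** (Costs)**.** *The $J_k$ are twice continuously differentiable, share a minimizer $w^o$, and satisfy $\lambda I\le\nabla^2J_k\le LI$ with $\lambda>0$.* ■

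Write $\widetilde w_{k,i}=w^o-w_{k,i}$, and let $\mathcal F_i$ be the history through time $i$.

**Assumption 2** (Gradient noise)**.** *Given $\mathcal F_{i-1}$, the $v_{k,i}$ are independent across $k$, have zero mean, and satisfy*

$$\mathbb E[\|v_{k,i}\|^2\mid\mathcal F_{i-1}]\le\alpha\|\widetilde w_{k,i-1}\|^2+\sigma^2.\tag{4}$$

■

**Assumption 3** (Asynchronous events)**.**

1. *The $\xi_k(i)$ are independent and equal $1$ with probability $p\in(0,1]$.*
2. *The matrices $A_i=[a_{lk}(i)]$ are i.i.d. and left-stochastic, with $a_{kk}(i)\ge a_0>0$ and symmetric mean $\bar A$. One of the following holds:*
   - *(a) every $A_i$ is symmetric, with arbitrary dependence among links;*
   - *(b) the pairs $(a_{lk}(i),a_{kl}(i))$, $l<k$, are independent.*
3. *For each $i$, the vector $\xi(i)$, the matrix $A_i$, and the pair $(\mathcal F_{i-1},\{v_{k,i}\}_k)$ are mutually independent.* ■

Case (b) permits one-way failures, so that $A_i$ need not be doubly stochastic. Put $\beta=\sqrt{L^2+\alpha}$ and $\kappa=\beta/\lambda$.

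Let $\mathcal E(f)=\frac12\sum_{l,k}\bar a_{lk}(f_l-f_k)^2$. For a nonempty set $S$ of agents, let $\rho(\bar A_S)$ be the spectral radius of the corresponding principal submatrix of $\bar A$. The escape rate of $S$ is

$$\gamma_S\triangleq1-\rho(\bar A_S)=\min\{\mathcal E(f):\ \|f\|=1,\ f\text{ supported on }S\}.\tag{5}$$

The central quantity of this work is

$$\boxed{n^\star\triangleq\min_{S\ne\emptyset}\Big\{|S|+\frac{\gamma_S}{p}\Big\}}\tag{6}$$

Thus $pn^\star$ is small when some group of agents both receives little data and exchanges little with the rest. Taking $S$ to be the whole network or a single agent gives $1\le n^\star\le\min\{N,1+1/p\}$.

We measure performance by the mean absolute deviation

$$\mathrm{MAD}_i\triangleq\frac1N\sum_k\mathbb E\|\widetilde w_{k,i}\|.\tag{7}$$

Fix the asynchronous model and $(\lambda,L,\alpha)$. A *problem* is any choice of dimension, costs, noise, and initial estimates that obeys the assumptions. We use three notions.

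- A step-size is *stable* if $\mathrm{MAD}_i$ is bounded for every problem. Mean-square stability is defined in the same way with second moments.
- $\mu^\star$ is the largest number such that every step-size in $(0,\mu^\star)$ is stable.
- The learning rate $R(\mu)$ is the infimum of $1-\limsup_i\mathrm{MAD}_i^{1/i}$ over problems with $\sigma=0$, and $R^\star=\sup_\mu R(\mu)$.

The next two sections bound $\mu^\star$ and $R^\star$ from both sides in terms of $n^\star$.

## 3. STABILITY ANALYSIS

When $\mu\lambda\gg1$, an agent that adapts overshoots by a large factor, and the few agents that have just done so dominate the second moment. We therefore use a moment of order slightly above one, in which an overshoot weighs about as much as its mean.

Let $n>0$ and $0<\gamma\le1$ be such that $\gamma_S\ge\gamma$ whenever $0<|S|<n$. Put $\chi=1$ in case (a) and $\chi=\log(e+n)$ in case (b), and define

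$$\ell=\log\Big(e+\frac\gamma p\Big),\qquad s=1+\frac1\ell,\qquad\tau=\frac{10\,\ell\chi}{a_0\gamma}.\tag{8}$$

We will show that the network is stable whenever

$$\omega\triangleq\sqrt{\frac{\mu\beta}{a_0n}}+50\,p\mu\beta\tau\le\frac1{1000\kappa}.\tag{9}$$

For a collection $x=(x_k)$ of random vectors, introduce

$$\|x\|_{(s)}\triangleq\Big(\frac1N\sum_k\mathbb E\|x_k\|^s\Big)^{1/s}.\tag{10}$$

The matrix $P_i=A_i^{\mathsf T}$ is row-stochastic and has a doubly stochastic mean. By Jensen's inequality, a product of such matrices that is independent of $x$ does not increase $\|x\|_{(s)}$.

We need a few elementary inequalities, valid for $1<s\le2$. Martingale differences in a Euclidean space satisfy the von Bahr–Esseen inequality [17]

$$\mathbb E\Big\|\sum_jX_j\Big\|^s\le2\sum_j\mathbb E\|X_j\|^s,\tag{11}$$

which follows by induction from $\|x+y\|^s\le\|x\|^s+s\|x\|^{s-2}x^{\mathsf T}y+2\|y\|^s$.

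For $Z\ge0$, Hölder's inequality gives $(\mathbb EZ)^s\le(\mathbb EZ^s)^{2-s}(\mathbb EZ^{s/2})^{2(s-1)}$. The arithmetic–geometric mean inequality then yields

$$\mathbb EZ^s-(\mathbb EZ)^s\ge\ell^{-1}\operatorname{Var}(Z^{s/2}).\tag{12}$$

If $P$ is row-stochastic with diagonal entries at least $a_0$, the variance of a vector $f$ under row $k$ satisfies

$$\tfrac12\sum_{l,j}P(k,l)P(k,j)(f_l-f_j)^2\ge a_0\sum_lP(k,l)(f_l-f_k)^2.\tag{13}$$

Combining (12) and (13), we get for $f\ge0$

$$(Pf)_k^s\le(Pf^s)_k-\frac{a_0}\ell\sum_lP(k,l)\big(f_l^{s/2}-f_k^{s/2}\big)^2.\tag{14}$$

Finally, truncation does not increase $\mathcal E$. If fewer than $n$ entries of $f$ exceed a number $y$, then (5) gives

$$\gamma\,\|(f-y\mathbb 1)_+\|^2\le\mathcal E(f).\tag{15}$$

The key step shows that, apart from a remainder that does not grow with time, an agent's value is made up of many small contributions. This holds however uneven the initial vector is.

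**Lemma 1.** *Fix $T\ge1$ and $u_0\in\mathbb R^N$ with positive entries. For $1\le t\le T$, let*

$$u_t=P_tu_{t-1},\qquad K_t=P_T\cdots P_t,\qquad c_t(k,l)=K_t(k,l)\,u_{t-1}(l),$$

*and put $y=u_T$, so that $\sum_lc_t(k,l)=y_k$. There is a splitting $c_t=c_t'+c_t''$ into nonnegative parts, determined by $u_0,P_1,\dots,P_T$, such that*

$$\mathbb E\sum_{t,k,l}c_t'(k,l)^2\,y_k^{s-2}\le\frac{20T}{a_0n}\|u_0\|_s^s,\tag{16}$$

$$\mathbb E\sum_{t,k,l}c_t''(k,l)^s\le\tau\|u_0\|_s^s.\tag{17}$$

*Proof in case (a).* Put an entry in $c_t'$ if it is at most $4y_k/n$, and in $c_t''$ otherwise. Then $\sum_lc_t'(k,l)^2y_k^{s-2}\le4y_k^s/n$, which gives (16).

Fewer than $n$ entries of the row $c_t(k,\cdot)$ exceed $y_k/n$. An entry $c>4y_k/n$ satisfies $c^s\le4(c^{s/2}-(y_k/n)^{s/2})^2$. Hence (15) gives

$$\sum_lc_t''(k,l)^s\le\frac4\gamma\,\mathcal E\big(c_t(k,\cdot)^{s/2}\big).\tag{18}$$

Introduce the deterministic vectors

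$$\bar u_t=\bar A^{\,t}u_0^s,\qquad\phi_t(l)=\mathbb E\sum_kK_t(k,l)^s,$$

$$\delta_t(l)=\sum_j\bar a_{lj}\,\mathbb E\sum_k\big(K_t(k,l)^{s/2}-K_t(k,j)^{s/2}\big)^2.$$

They satisfy $\mathbb Eu_t^s\le\bar u_t$ and $0\le\phi_t\le\mathbb 1$. We use the inequality

$$(F_lG_l-F_jG_j)^2\le2(F_l-F_j)^2G_l^2+2F_j^2(G_l-G_j)^2$$

and the independence of $K_t$ and $u_{t-1}$ to get

$$\mathbb E\sum_k\mathcal E\big(c_t(k,\cdot)^{s/2}\big)\le\delta_t^{\mathsf T}\bar u_{t-1}+2\,\mathbb E\,\mathcal E(u_{t-1}^{s/2}).\tag{19}$$

Both terms telescope. For the second, (14) gives

$$2\,\mathbb E\,\mathcal E(u_{t-1}^{s/2})\le\frac\ell{a_0}\big(\mathbb E\|u_{t-1}\|_s^s-\mathbb E\|u_t\|_s^s\big).$$

For the first, define $K_0=K_1P_0$ with an independent copy $P_0$. By symmetry, each row of $K_{t-1}$ is obtained by applying $P_{t-1}$ to the same row of $K_t$. So (14) gives $\phi_{t-1}\le\bar A\phi_t-(a_0/\ell)\delta_t$, and therefore

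$$\delta_t^{\mathsf T}\bar u_{t-1}\le\frac\ell{a_0}\big(\phi_t^{\mathsf T}\bar u_t-\phi_{t-1}^{\mathsf T}\bar u_{t-1}\big).$$

The sum of (19) over $t$ is thus at most $(2\ell/a_0)\|u_0\|_s^s$. With (18), this proves (17).

*Proof in case (b).* We first bound the spreading of $x_j=P_j\cdots P_1e_l$. By (13),

$$\mathbb E\|x_j\|^2\le\mathbb E\|x_{j-1}\|^2-2a_0\,\mathbb E\,\mathcal E(x_{j-1}).\tag{20}$$

One combination step changes the mass $\mathbb 1^{\mathsf T}x$ of a vector $x$ by $\sum_{l<k}(a_{lk}-a_{kl})(x(l)-x(k))$. Given $x$, these terms are independent and centered, with total variance at most $2\mathcal E(x)$. Summing (20) then gives

$$\mathbb E(\mathbb 1^{\mathsf T}x_j)^2\le1+1/a_0\le2/a_0.$$

Inequality (15) at level $\mathbb 1^{\mathsf T}x/n$ gives $\mathcal E(x)\ge\gamma(\|x\|^2-2(\mathbb 1^{\mathsf T}x)^2/n)$ for $x\ge0$. Substituting into (20), with $2a_0$ weakened to $a_0$, we get

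$$\mathbb E\|x_J\|^2\le e^{-a_0\gamma J}+\frac4{a_0n}\le\frac5{a_0n},\qquad J\triangleq\Big\lceil\frac\chi{a_0\gamma}\Big\rceil.\tag{21}$$

Now fix $t\le T-J+1$, and write $Q=P_{t+J-1}\cdots P_t$, $u=u_{t-1}$, and $u^+=Qu$. Split the matrix $[Q(k,l)u(l)]$ into $B'+B''$, where $B'$ keeps the entries with $u(l)\le4u^+(k)$. Since $Q$ and $u$ are independent, (21) gives

$$\mathbb E\sum_{k,l}B'(k,l)^2u^+(k)^{s-2}\le4\,\mathbb E\sum_{k,l}Q(k,l)^2u(l)^s\le\frac{20}{a_0n}\|u_0\|_s^s.$$

The mean of $u^{s/2}$ under row $k$ of $Q$ is at most $u^+(k)^{s/2}$. For an entry of $B''$, this is at most $u(l)^{s/2}/2$. Using (12), we obtain

$$\sum_lB''(k,l)^s\le4\operatorname{Var}_{Q(k,\cdot)}(u^{s/2})\le4\ell\big[(Qu^s)_k-u^+(k)^s\big].$$

The expected sum over $k$ is at most $4\ell(\mathbb E\|u_{t-1}\|_s^s-\mathbb E\|u_{t+J-1}\|_s^s)$. Summing over $t$ gives at most $4\ell J\|u_0\|_s^s$.

Set $c_t'=K_{t+J}B'$ and $c_t''=K_{t+J}B''$, with $K_{T+1}=I$, and note that $y=K_{t+J}u^+$. The functions $(c,y)\mapsto c^2y^{s-2}$ and $c\mapsto c^s$ are convex, and $K_{t+J}$ is independent of $(Q,u)$. By Jensen's inequality, the two bounds above carry over to $c_t'$ and $c_t''$.

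For the remaining values of $t$, fewer than $J$ in number, take $c_t''=c_t$. Each adds at most $\|u_0\|_s^s$ to (17). Since $5\ell J\le\tau$, the lemma follows. ■

We now turn to the errors. Let $H_{k,i}=\int_0^1\nabla^2J_k(w^o-t\widetilde w_{k,i})\,dt$, and let $H_i$ be the block-diagonal matrix with these blocks. Then (2)–(3) become

$$\widetilde w_i=P_i\big[(I-p\mu H_{i-1})\widetilde w_{i-1}+g_i\big],\tag{22}$$

where

$$g_{k,i}=\mu\xi_k(i)v_{k,i}-\mu(\xi_k(i)-p)H_{k,i-1}\widetilde w_{k,i-1}.$$

We may assume $\sigma>0$, because (4) remains true when $\sigma$ is increased and the final bound is continuous in $\sigma$.

Put $r=p\mu\lambda$ and $b=p\mu\beta$. Condition (9) implies $b\le2\cdot10^{-6}$ and $\mu\beta\le\gamma/p$, so that $(\mu\beta)^{s-1}\le e$. Write $g_{k,i}=(\|\widetilde w_{k,i-1}\|+\sigma/\beta)\,\widehat g_{k,i}$. Given $\mathcal F_{i-1}$ and all combination matrices, past and future, the $\widehat g_{k,i}$ are independent across $k$ and centered. Their conditional moments satisfy

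$$\mathbb E\|\widehat g_{k,i}\|^2\le p(\mu\beta)^2,\qquad\mathbb E\|\widehat g_{k,i}\|^s\le\big[(p^{1/s}+p)\mu\beta\big]^s\le4p(\mu\beta)^s\le11b.\tag{23}$$

Consider a block of $T\le1/(200b)$ iterations and relabel its starting time as $0$. Let $\bar w_t$ follow (22) from $\bar w_0=\widetilde w_0$, with the same matrices $H_{t-1}$ but without $g_t$. Define

$$d_t=\widetilde w_t-\bar w_t,\qquad D=\max_{t\le T}\|d_t\|_{(s)},\qquad X=\|\widetilde w_0\|_{(s)}+\sigma/\beta.$$

These quantities are finite, since second moments are finite at every fixed time. Let $u_0(k)=\|\widetilde w_{k,0}\|+\sigma/\beta$, and use the notation of Lemma 1. Because $\|I-p\mu H_{k,t}\|\le1-r$, we have

$$\|\bar w_t\|_{(s)}\le(1-r)^t\|\widetilde w_0\|_{(s)},\qquad\|\widetilde w_{k,t}\|+\sigma/\beta\le u_t(k)+\|d_{k,t}\|.$$

We can therefore split $g_t=g_t'+g_t''$, where $g'_{l,t}$ and $g''_{l,t}$ are $\mathcal F_{t-1}$-measurable multiples of $\widehat g_{l,t}$, with factors in $[0,u_{t-1}(l)]$ and $[0,\|d_{l,t-1}\|]$ respectively. Then

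$$d_T=\sum_{t=1}^TK_tg_t'+\sum_{t=1}^TK_tg_t''-p\mu\sum_{t=1}^TK_tH_{t-1}d_{t-1}.\tag{24}$$

Condition on $\mathcal F_0$ and the combination matrices. The $k$th block of the first sum in (24) is then a sum of martingale differences indexed by $(t,l)$. They obey (23) and carry the fixed coefficients $c_t(k,l)$, which we split by Lemma 1.

For the part with $c'$, use the second moment in (23). Hölder's inequality gives

$$\mathbb E\sum_k\Big(\sum_{t,l}c_t'(k,l)^2\Big)^{s/2}\le\Big(\mathbb E\sum_{t,k,l}c_t'(k,l)^2y_k^{s-2}\Big)^{s/2}\big(\mathbb E\|y\|_s^s\big)^{1-s/2}.$$

By (16), this part has norm at most

$$\mu\beta\sqrt{\frac{20pT}{a_0n}}\,X\le\frac12\sqrt{\frac{\mu\beta}{a_0n}}\,X.$$

For the part with $c''$, inequalities (11), (17), and (23) bound the norm by

$$\mu\beta(8p\tau)^{1/s}X\le8e\,b\tau X\le25\,b\tau X.$$

Here we used $(p/\gamma)^{1/s}\le ep/\gamma$ and $8\gamma\tau\ge1$. The first sum in (24) therefore has norm at most $\omega X/2$.

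By (11) and (23), the second sum has norm at most $(22bT)^{1/s}D\le D/3$. The third has norm at most $bTD\le D/200$. The same estimates hold at every earlier time in the block. Hence $D\le\omega X/2+D/2$, that is, $D\le\omega X$. It follows that

$$\|\widetilde w_t\|_{(s)}\le\big[(1-r)^t+\omega\big]\|\widetilde w_0\|_{(s)}+\omega\sigma/\beta,\qquad t\le T.\tag{25}$$

Take $T=\lfloor1/(200b)\rfloor$, so that $1/(201\kappa)\le rT\le1/200$. With $r'=(1-250\kappa\omega)r\ge3r/4$, we have

$$(1-r)^T+\omega\le e^{-rT+1.01\omega}\le e^{-r'T},\qquad1-e^{-r'T}\ge\frac1{271\kappa}.$$

Iterating (25) over complete blocks, and applying it once more to the last partial block, we arrive at the following result.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $n>0$ and $0<\gamma\le1$ satisfy $\gamma_S\ge\gamma$ for $0<|S|<n$, and let $\mu$ satisfy (9). Then, for all $i$,*

$$\boxed{\mathrm{MAD}_i\le\|\widetilde w_i\|_{(s)}\le2e^{-(1-250\kappa\omega)\,p\mu\lambda\,i}\,\|\widetilde w_0\|_{(s)}+300\,\omega\,\frac\sigma\lambda}\tag{26}$$

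When $\sigma=0$, the Borel–Cantelli lemma shows that every agent also converges to $w^o$ almost surely, at least at the exponential rate in (26).

## 4. LIMITS OF STABILITY AND LEARNING RATE

For the converse, take $M=1$, $J_k(w)=\frac h2(w-w^o)^2$ with $h\in[\lambda,L]$, no gradient noise, and $\widetilde w_0=\mathbb 1$. With $\Xi_i=\operatorname{diag}\{\xi_k(i)\}$, the errors follow

$$\widetilde w_i=P_i(I-\mu h\,\Xi_i)\widetilde w_{i-1}.\tag{27}$$

Taking expectations gives

$$\mathrm{MAD}_i\ge|1-p\mu h|^i.\tag{28}$$

The mean hides the overshoots, because their signs alternate. We undo this cancellation inside a set $S$ that attains (6).

Suppose that $4n^\star<\mu h\le1/p$, which forces $p<1/4$, and write $x=p\mu h$. Let $Y_i=\prod_{t\le i}\prod_{l\in S}(1-2\xi_l(t))$. This variable equals $\pm1$ according to the parity of the number of adaptations in $S$. By independence,

$$\mathbb E[Y_i\widetilde w_i]=\big[(1-2p)^{|S|}\bar AG\big]^i\mathbb 1,$$

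where $G$ is diagonal, with entries $1+x/(1-2p)$ on $S$ and $1-x$ elsewhere. All these matrices are nonnegative, so we may discard the paths that leave $S$:

$$N\cdot\mathrm{MAD}_i\ge\mathbb 1^{\mathsf T}\mathbb E[Y_i\widetilde w_i]\ge\big[(1-2p)^{|S|}(1-\gamma_S)(1+x)\big]^i.\tag{29}$$

Now $(1-2p)^{|S|}(1-\gamma_S)\ge1-2pn^\star>1-x/2$, and $(1-x/2)(1+x)\ge1$ for $0\le x\le1$. Thus $\mathrm{MAD}_i$ grows exponentially.

Suppose that $L\ge2\lambda$ and $\mu\lambda>4n^\star$. If $p\mu\lambda\le1$, use (29) with $h=\lambda$. Otherwise, use (28) with $h=2\lambda$. Either way, $\mu$ is unstable and $R(\mu)<0$. For $\mu\lambda\le4n^\star$, inequality (28) gives $R(\mu)\le p\mu\lambda\le4pn^\star$.

The second moment can diverge much earlier. Keeping only the conditional variance in (27) that comes from each agent's own activation, we get

$$\mathbb E\|\widetilde w_i\|^2\ge a_0^2\,p(1-p)\,\mu^2h^2\,\mathbb E\|\widetilde w_{i-1}\|^2.\tag{30}$$

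Mean-square stability therefore requires $a_0\mu\lambda\sqrt{p(1-p)}\le1$.

To match the upper bound $4n^\star$, apply Theorem 1 with $n=n^\star/2$ and $\gamma=pn^\star/2\le1$. This choice is admissible because $|S|<n^\star/2$ implies $\gamma_S\ge p(n^\star-|S|)>\gamma$. Put $\nu=1$ in case (a) and $\nu=2$ in case (b). Then

$$\omega\le\sqrt{\frac{2\mu\beta}{a_0n^\star}}+\frac{1000\,\mu\beta\log^\nu(e+n^\star)}{a_0n^\star}.$$

So (9) holds whenever $\mu\lambda\le10^{-7}a_0\kappa^{-3}n^\star/\log^\nu(e+n^\star)$. For these step-sizes, (26) gives $R(\mu)\ge p\mu\lambda/2$. We have proved the main result.

**Theorem 2.** *Let Assumptions 1–3 hold with $L\ge2\lambda$. Let $\nu=1$ in case (a) and $\nu=2$ in case (b). There is an absolute constant $c_0>0$ such that, for every topology, every $N$, and every $p$, both $\lambda\mu^\star$ and $R^\star/p$ lie in the interval*

$$\boxed{\left[\ \frac{c_0a_0}{\kappa^3}\cdot\frac{n^\star}{\log^\nu(e+n^\star)},\ \ 4n^\star\ \right]}\tag{31}$$

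*Every step-size above $4n^\star/\lambda$ is unstable. If $p<1$, every mean-square stable step-size satisfies*

$$R(\mu)\le\frac1{a_0}\sqrt{\frac p{1-p}}.\tag{32}$$

## 5. EXACT LEARNING RATE

The simulations in [2] show an asynchronous network learning at the same rate as the synchronous network with the mean step-size $p\mu$. We now find where this agreement ends on networks that look locally like a tree.

**Assumption 4** (Large girth)**.** *The costs are $J_k(w)=\frac\lambda2(w-w^o)^2$ with $M=1$, and there is no gradient noise. The network is $\Delta$-regular and its links never fail. Its combination matrix $A$ has self-weights $a_0$ and neighbor weights $(1-a_0)/\Delta$, where $\Delta\ge3$ and $a_0\in(0,1)$ are fixed. The network varies with $p$ so that its girth divided by $\log(1/p)$ tends to infinity as $p\to0$.* ■

Define

$$\eta=(1-a_0)\Big(1-\frac2\Delta\Big)\log(\Delta-1),\qquad t_p=\frac{\log(1/p)}\eta,\qquad\theta=p\mu\lambda\,t_p.\tag{33}$$

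On the $\Delta$-regular tree, the random walk with these weights has speed $(1-a_0)(1-2/\Delta)$ and is uniform on each sphere. Its entropy after $t$ steps is therefore $(\eta+o(1))t$. Thus $t_p$ is the time it needs to spread over roughly $1/p$ agents.

For complex $z$, let $M_t=A(I+z\Xi_t)$ and $U_T(z)=M_T\cdots M_1$. Let $|U|$ denote the sum of the moduli of the entries of $U$. The top Lyapunov exponent is

$$\Gamma(z)=\lim_{T\to\infty}\frac1T\,\mathbb E\log|U_T(z)|.$$

By the multiplicative ergodic theorem [18], for Lebesgue-almost every initial error, $i^{-1}\log\|\widetilde w_i\|\to\Gamma(-\mu\lambda)$ almost surely.

We will compare the rescaled exponent $F_p(\zeta)=t_p\Gamma(\zeta/(pt_p))$ with the continuous function

$$W(\zeta)=\begin{cases}\max\{\operatorname{Re}\zeta,\ 1+\log|\zeta|\},&|\zeta|\le1,\\[2pt]1+\log|\zeta|,&|\zeta|\ge1.\end{cases}\tag{34}$$

Entrywise domination and Jensen's inequality give

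$$F_p(0)=0,\qquad F_p(\zeta)\le F_p(x)\le x\quad\text{whenever }|\zeta|\le x.\tag{35}$$

In the next two steps, $z=\zeta/(pt_p)$, $a=\big|\log|\zeta|\big|$, and $\varepsilon=a/\log(1/p)$. The moment order $s$ is chosen afresh in each step.

*Upper bound for $0<|\zeta|<1$.* Take $s=1/(1-\varepsilon)$. Orient the infinite tree so that every vertex has one parent and $\Delta-1$ children. Splitting the adjacency operator into its parent and child parts bounds the $\ell_s$ operator norm of the tree version of $A$ by

$$a_0+\frac{1-a_0}\Delta\big[(\Delta-1)^{1-\varepsilon}+(\Delta-1)^\varepsilon\big]=1-\frac{a+o(1)}{t_p}.$$

Since $|z|^{s-1}\to e^a=1/|\zeta|$, we also have

$$(\mathbb E|1+z\xi|^s)^{1/s}\le1+p(1+|z|)^s=1+\frac{1+o(1)}{t_p}.$$

The product of these two bounds is $m=\exp\{(1+\log|\zeta|+o(1))/t_p\}$.

Fix $B>0$ and put $T=\lceil Bt_p\rceil$. For small $p$, all balls of radius $T$ in the network are trees. Hence $V_t=M_T\cdots M_{t+1}A$ satisfies $\mathbb E\|V_te_l\|_s^s\le m^{s(T-t)}$ for every $l$. Telescoping gives

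$$U_T=(1+pz)^TA^T+z\sum_{t=1}^T(1+pz)^{t-1}\,V_t(\Xi_t-pI)A^{t-1}.$$

The diagonal entries of $\Xi_t-pI$ are centered, mutually independent, and independent of $V_t$. Apply (11) to them, using $\mathbb E|\xi-p|^s\le2p$ and $|z|(4p)^{1/s}\le4/t_p$. For every deterministic vector $f$, we get

$$\big(\mathbb E\|U_Tf\|_s^s\big)^{1/s}\le\Big[|1+pz|^T+\frac4{t_p}\sum_{t=1}^T|1+pz|^{t-1}m^{T-t}\Big]\|f\|_s.$$

The bracket is at most $(1+4B)e^{BW(\zeta)}+o(1)$. Iterating over independent blocks and using Jensen's inequality gives

$$\limsup_{p\to0}F_p(\zeta)\le W(\zeta)+B^{-1}\log(1+4B).$$

Letting $B\to\infty$, we obtain $\limsup F_p(\zeta)\le W(\zeta)$.

*Upper bound for $|\zeta|\ge1$.* By (35), it suffices to treat real $\zeta>1$. Take $s=1-\varepsilon$. Fix $\eta'>\eta$, and choose $t_0$ such that the entropy of the $t_0$-step walk on the tree is less than $\eta't_0$. For small $p$, expanding in $\varepsilon$ gives $\sum_k[A^{t_0}]_{kl}^s\le e^{\varepsilon\eta't_0}$.

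Since $s<1$, the quantity $\max_l\sum_k[A^t]_{kl}^s$ is submultiplicative in $t$. It follows that, for all $t\ge0$,

$$\sum_k[A^t]_{kl}^s\le Ce^{\varepsilon\eta't},\qquad C=(\Delta+1)^{\varepsilon t_0}=1+o(1).$$

Expand $U_T(z)$ according to the set of times at which the factor $z\Xi_t$ is selected. Using $(x+y)^s\le x^s+y^s$, we get

$$\mathbb E\sum_k[U_T(z)]_{kl}^s\le Ce^{\varepsilon\eta'T}(1+Cpz^s)^T.$$

Here $pz^s=(1+o(1))/t_p$, so $\limsup F_p(\zeta)\le1+a\eta'/\eta$. Letting $\eta'\downarrow\eta$ again gives the bound $W(\zeta)$.

*Matching lower bound.* The function $T^{-1}\mathbb E\log|U_T(z)|$ is subharmonic in $z$ and decreases along $T=2^j$. So $F_p$ is subharmonic.

We use the following compactness theorem [19, Theorem 4.1.9]. Suppose that a sequence of subharmonic functions on $\mathbb C$ is locally uniformly bounded above and does not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function. Its pointwise upper limit is at most that function everywhere, with equality almost everywhere.

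By (35), every sequence $p\to0$ has such a subsequence, with limit $F$. The upper bounds give $F\le W$ almost everywhere, and hence everywhere by the sub-mean-value property. Also $F(0)\ge0=W(0)$.

Let $\theta_0\approx0.2785$ solve $-\theta_0=1+\log\theta_0$. Consider the component of $\{|\zeta|<1:\operatorname{Re}\zeta>1+\log|\zeta|\}$ that contains the interval $(-\theta_0,1)$. There $W$ is harmonic, and $F-W$ attains its maximum at $0$. By the maximum principle, $F=\operatorname{Re}\zeta$ on this component.

For $0<x<1$, average (35) over small discs close to $x$ and inside $\{|\zeta|\le x\}$. This shows that $F_p(x)\to x$. Moreover, $F_p(x)$ is convex in $\log x$, because $|U_T(z)|$ is a polynomial with nonnegative coefficients for $z>0$. Thus, for $0<x_1<x_2<1$,

$$F(2)\ge\liminf F_p(2)\ge x_2+\frac{x_2-x_1}{\log(x_2/x_1)}\,\log\frac2{x_2}.$$

Letting $x_1,x_2\to1$ gives $F(2)\ge1+\log2=W(2)$.

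Now $W$ is harmonic on $\{|\zeta|>1\}\cup\{\operatorname{Re}\zeta<1+\log|\zeta|\}$. The component of this set that contains $2$ also contains $(-\infty,-\theta_0)$. By the maximum principle, $F=W$ there too. So $F=W$ on the negative real axis, except possibly at $-\theta_0$.

It remains to restrict the convergence to a compact real interval $I$. On a disc containing $I$, write $F_p$ as a harmonic function plus the logarithmic potential of its smoothly cut-off Riesz measure. These measures converge weakly, and the harmonic parts converge uniformly on $I$. The map $\zeta\mapsto\log|\cdot-\zeta|$ is continuous into $L^1(I)$, so $F_p\to F$ in $L^1(I)$. On the negative axis the limit does not depend on the subsequence. This proves the following result.

**Theorem 3.** *Let Assumption 4 hold, with activations as in Assumption 3, and let $\mu=\theta/(p\lambda t_p)$. As $p\to0$,*

$$\boxed{t_p\,\Gamma(-\mu\lambda)\ \longrightarrow\ \max\{-\theta,\ 1+\log\theta\}}\tag{36}$$

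*in $L^1(d\theta)$ on every compact subinterval of $(0,\infty)$. For every fixed $\theta>0$, the upper limit of the left side is at most the right side.*

The synchronous network with step-size $p\mu$ has rescaled exponent tending to $-\theta$. Outside a set of $\theta$ whose measure in each compact interval tends to zero, there are therefore three regimes.

- For $\theta<\theta_0$, the two networks learn at the same rate to first order.
- For $\theta_0<\theta<1/e$, the asynchronous network converges, but more slowly.
- For $\theta>1/e$, it diverges almost surely, while the synchronous network still converges.

The transition to divergence occurs at $\mu\lambda\sim\eta/(ep\log(1/p))$. By (30), the mean-square error diverges in all three regimes once $p$ is small.

## 6. STEADY-STATE PERFORMANCE AND EXAMPLES

In this section, $\kappa$ and $a_0$ are fixed, and implied constants may depend on them and on the network family.

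Let $g>0$ be the spectral gap of $\bar A$. Since $\gamma_S\ge g(1-|S|/N)$, Theorem 1 applies with $n=N/2$ and $\gamma=g/2$. Whenever (9) holds,

$$\limsup_{i\to\infty}\mathrm{MAD}_i=O\left(\frac\sigma\lambda\left[\sqrt{\frac{\mu\lambda}N}+\frac{p\mu\lambda\,\ell\chi}g\right]\right).\tag{37}$$

The first term has the order of the root-mean-square error of centralized processing with curvature $\lambda$. For example, take an expander in case (a), with $p=1/N$ and $\mu\lambda=N/\log^2N$. For large $N$, the network learns at a rate of order $1/\log^2N$, and (37) has the centralized order. Yet this step-size is mean-square unstable.

Next, take a symmetric network of bounded degree with fixed positive weights, in which each link works with probability $q$. Then $\gamma_S$ is proportional to $q$. If $q\le p$, we have $n^\star\le2$, so the stable range stays bounded. Suppose that $p\le q$.

- On a $d$-dimensional torus with equal sides, the discrete Faber–Krahn inequality gives $\gamma_S\gtrsim q|S|^{-2/d}$ for $|S|\le N/2$, and cubes attain this order. Hence $n^\star\asymp\min\{N,(q/p)^{d/(d+2)}\}$.
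- On an expander, $\gamma_S\gtrsim q$ for $|S|\le N/2$. Hence $n^\star\asymp\min\{N,q/p\}$.

For fixed $q$ and $N\ge1/p$, Theorem 2 gives the following orders.

| Network | Rate guaranteed by [2] | Best rate $R^\star$, up to logarithms |
|---|---|---|
| Ring | $p$ | $p^{2/3}$ |
| Two-dimensional torus | $p$ | $p^{1/2}$ |
| Three-dimensional torus | $p$ | $p^{2/5}$ |
| Expander | $p$ | $1$ |

The last two rows exceed the mean-square ceiling (32) by a power of $1/p$.

In case (a), both ends of (31) are attained by $\lambda\mu^\star$ up to constants. On a fixed connected network with $p\to0$, we have $n^\star=N$, and Theorem 1 with $n=N/2$ gives $\lambda\mu^\star\asymp n^\star$. On expanders satisfying Assumption 4, which exist by [20], we have $n^\star\asymp1/p$. Almost-sure divergence implies divergence of the MAD, so Theorems 2 and 3 give $\lambda\mu^\star\asymp n^\star/\log n^\star$.

Two questions remain open. We do not know whether the second logarithm in case (b) is necessary. Also, the converse in Theorem 2 concerns the mean absolute error, and we have proved almost-sure divergence only under Assumption 4. The numerical constants and the power of $\kappa$ have not been optimized.
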